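# Nearly Tight Communication Bounds for Learning Sparse Changes between Well-Conditioned Gaussian Graphical Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Two sites hold samples from two $p$-dimensional Gaussian graphical models with bounded spectra, whose precision matrices differ in at most $k\lesssim p$ edges. Let $n$ be the smaller sample size. We prove that estimating the change to accuracy $\theta$ per edge, for $n^{-1/2}\le\theta\lesssim1/\log p$, takes
$$\Omega\big(k+p\,r_\theta/(n\theta^2)\big)$$
bits of interactive communication. Here $r_\theta=\min(s,1/\theta)$ under the conditions of the DIFFEE estimator with $s$-sparse covariance rows, and $r_\theta=\min(p,\theta^{-2})$ for dense models. The bound holds even if the better-sampled site knows its model exactly. We match it within $O(\log^3p)$ when $\theta\gtrsim\sqrt{\log p/n}$, $n\le p^{10}$, and $n\gtrsim s^2\log p$ or $n\gtrsim k\log^3p$, respectively. The main tool converts a well-conditioned $r\times r$ precision matrix, observed in Gaussian noise of order $n^{-1/2}$, into $n\ge r$ samples from its model, with exponentially small error.

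## 1 Introduction

Networks from two populations are often compared using data kept in different places. A hospital may hold a patient cohort while a consortium holds the controls. In a data stream, the first population may have to be summarized before the second arrives. Either way, one must decide how much of the first data set to pass on.

Let site $c$ hold $n_c$ samples from $N(0,\Sigma_c)$ and site $d$ hold $n_d$ independent samples from $N(0,\Sigma_d)$, both in dimension $p$. With $\Omega_g=\Sigma_g^{-1}$ for $g\in\{c,d\}$, the target is the differential network
$$\Delta=\Omega_d-\Omega_c,\tag{1.1}$$
which has at most $k$ nonzero entries on or above the diagonal. Put $n=\min(n_c,n_d)$.

The DIFFEE estimator of Wang, Sekhon and Qi [1] suits this setting. Each site computes a proxy for its own precision matrix, and the difference of the proxies is thresholded. Under sparsity conditions on the covariances, the entrywise error is $O(\sqrt{\log p/n})$. However, a description of a whole network must be transmitted.

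One might hope for much less. Direct estimators [3, 4] recover $\Delta$ without learning either network. Moreover, if both precision matrices were known exactly, a linear sketch of about $k$ numbers would reveal their difference. We show that sampling noise at just one site rules out this saving. Our contributions are as follows.

- **Lower bound:** For bounded spectra, $k\lesssim p$ and $n^{-1/2}\le\theta\lesssim1/\log p$, we bound the bits used by any interactive protocol of accuracy $\theta$. At DIFFEE's rate, with $n\gtrsim\log^3p$, a single changed edge already costs as much as DIFFEE's whole message, up to logarithms. For dense models it costs $\min(np,p^2)$ bits, up to logarithms. (Section 2.5)
- **Sample simulation:** We turn a noisy precision matrix into samples when the dimension is as large as the sample size. This gives the dependence on the smaller of $n_c,n_d$. (Section 2.3)
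- **Matching protocols:** For $\theta\gtrsim\sqrt{\log p/n}$ and $n\le p^{10}$, the bound is attained within $O(\log^3p)$. One message suffices for $s$-sparse covariance rows if $n\gtrsim s^2\log p$. For dense models, $O(\log p)$ messages suffice if $n\gtrsim k\log^3p$. (Sections 2.3–2.5)

## 2 Method

We study the following question: *how far can the message of an elementary estimator be compressed before the change is lost?* We first fix the model and review earlier bounds. We then describe our constructions and state the guarantees.

*Notations:* For a matrix, $\|\cdot\|_1$, $\|\cdot\|_F$ and $\|\cdot\|_\infty$ are entrywise norms. The spectral norm is $\|\cdot\|_{op}$, and $|||\cdot|||_\infty$ is the largest absolute row sum. The map $S_\lambda$ soft-thresholds entries at level $\lambda$. A GOE matrix is symmetric with independent centered Gaussian entries, of variance $1$ above the diagonal and $2$ on it.

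### 2.1 Background: Elementary Estimator at Two Sites

**DIFFEE:** Building on [2], the estimator of [1] is
$$\widehat\Delta=S_\lambda\big([S_v(\widehat\Sigma_d)]^{-1}-[S_v(\widehat\Sigma_c)]^{-1}\big),\qquad v,\lambda\asymp\sqrt{\log p/n}.\tag{2.1}$$

**Model classes:** Fix $\kappa\ge2$. Constants written $C$ or hidden in $O(\cdot)$ depend only on $\kappa$. We use two conditions.

**(C-Dense):** The eigenvalues of $\Omega_c$ and $\Omega_d$ lie in $[1/\kappa,\kappa]$, and $\Delta$ has at most $k\ge1$ nonzero entries on or above the diagonal.

**(C-Sparse):** (C-Dense) holds, $|||\Omega_g|||_\infty\le\kappa$, and every row of $\Sigma_g$ has at most $s$ nonzero entries, for $g=c,d$. Here $2\le s\le p$.

The second condition is the setting of [1] with exactly sparse covariances (their $q=0$) and bounded spectra. If $n\ge Cs^2\log p$, DIFFEE can be run by sending the at most $ps$ nonzero entries of $S_v(\widehat\Sigma_c)$.

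**Protocols:** The sites share randomness and exchange at most $B$ bits on every input, in any number of rounds. A designated site then computes $\widehat\Delta$ from its own data and the transcript. A protocol is *$\theta$-accurate* on a class if, for every pair of models in the class,
$$\mathbb P\big(\|\widehat\Delta-\Delta\|_1\le k\theta\big)\ge2/3.\tag{2.2}$$
This is the weakest of the three guarantees in [1]. An estimate with entrywise error $\theta$, or with Frobenius error $\sqrt k\theta$, becomes $4\theta$-accurate after thresholding.

### 2.2 Previous Bounds for Change Estimation and Distributed Inference

**Centralized change estimation:** Lower bounds for change detection [6] and differential network estimation [5] assume that both samples are in one place. We know of no earlier communication lower bound for differential networks.

**Distributed inference:** The bounds in [7, 8, 9] concern samples from one distribution spread over many machines. Tan and Han [10] study sparse covariance estimation with the coordinates split between agents. Closest in formulation is two-party closeness testing for discrete distributions [11]. In our sparse class, each site can already estimate its own model entrywise, and the whole cost lies in the comparison.

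**Gap problems:** Lemma A.2 is a Gaussian, average-case relative of the gap-$\ell_\infty$ bound of Bar-Yossef et al. [12]; see also [13] for sketches. Its proof combines their Hellinger inequality for protocols with the Fisher information bound of Barnes, Han and Özgür [8].

**From Gaussian matrices to samples:** An $r\times r$ Wishart matrix with $n$ degrees of freedom approaches a shifted GOE matrix in total variation only when $n\gg r^3$ [14]. Reductions that use this approximation, as in [15], inherit that restriction. We need $r$ as large as $n$. Our kernel is the positive part of a signed kernel, a strategy used for other models by Lou, Bresler and Pananjady [16].

### 2.3 Proposed Method: Hiding and Finding a Change

**(1) Hard instance:** We make $\Omega_c$ block diagonal, with independent Gaussian edge weights of order $\theta$ inside the blocks. To obtain $\Omega_d$, we redraw $k$ of these weights. Neither site alone has any information about which ones were redrawn.

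**(2) Sample simulation:** The entries of a sample covariance matrix are dependent. The next theorem lets us replace the smaller sample by independent noisy observations of the edge weights.

**Theorem 2.1.** *Let $n$ be even, $r\le n$ and $\sigma=1/(100\sqrt n)$. Let $G$ be an $r\times r$ GOE matrix. There is a Markov kernel, depending only on $n$ and $r$, with the following property. For every $\Omega\succeq\frac12I$, its output on input $\Omega+\sigma G$ is within total variation $e^{-n}$ of $n$ independent samples from $N(0,\Omega^{-1})$.*

*Proof.* See Section A.2.1. □

For $r\ge2$, the order of $\sigma$ cannot be increased, since $n$ samples detect a change of a large multiple of $n^{-1/2}$ in one entry of the identity.

**(3) Matching protocols:** Under (C-Sparse), each site soft-thresholds its DIFFEE proxy at a level proportional to $\theta$. This removes the noise from all small entries. Site $c$ then sends a CountSketch [18] of the result.

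Under (C-Dense), the precision matrices need not be estimable. The sites instead invert their covariances only on a common vertex set $U$, using the sweep operator [19]. They sketch the difference and add the endpoints of its large entries to $U$, in the manner of greedy pursuit [20]. Each round shrinks, by a constant factor, a bound on the part of $\Delta$ outside $U\times U$.

### 2.4 Analysis of Communication Complexity

Both bounds are governed by
$$N_\theta=k+\frac{p\,r_\theta}{n\theta^2},\qquad r_\theta=\begin{cases}\min(s,\theta^{-1})&\text{under (C-Sparse)},\\ \min(p,\theta^{-2})&\text{under (C-Dense)}.\end{cases}\tag{2.3}$$
Here $r_\theta$ is the number of edges of size $\theta$ per vertex in the hard instance. Each such edge costs about $1/(n\theta^2)$ bits, whether or not it changes.

Table 1: Optimal number of bits up to logarithmic factors, where Theorems 2.2 and 2.3 both apply.

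| Class | Accuracy $\theta$ | One change, at DIFFEE's rate |
|---|---|---|
| (C-Sparse) | $k+p\min(s,\theta^{-1})/(n\theta^2)$ | $ps$ |
| (C-Dense) | $k+p\min(p,\theta^{-2})/(n\theta^2)$ | $\min(np,p^2)$ |

### 2.5 Guarantees

**Theorem 2.2.** *There is an absolute constant $c_0>0$ such that the following holds. Let $1\le k\le c_0p$ and $n^{-1/2}\le\theta\le c_0/\log p$. On either class, every $\theta$-accurate protocol uses*
$$B\ge c_0N_\theta$$
*bits. This remains true if the site with the larger sample is given its precision matrix exactly.*

*Proof.* See Section A.2.3. □

**Theorem 2.3.** *Let $C\sqrt{\log p/n}\le\theta\le1$ and $n\le p^{10}$. In each case below there is a protocol that uses $O(N_\theta\log^3p)$ bits and, with probability at least $1-1/p$, achieves*
$$\|\widehat\Delta-\Delta\|_F\le\sqrt k\,\theta,\qquad\|\widehat\Delta-\Delta\|_1\le k\theta.$$

1. *(C-Sparse) holds and $n\ge Cs^2\log p$. The protocol sends one message and also achieves $\|\widehat\Delta-\Delta\|_\infty\le\theta$.*
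2. *(C-Dense) holds and $n\ge Ck\log^3p$. The protocol sends $O(\log p)$ messages.*

*Proof.* See Section A.2.4. □

**Corollary 2.4.** *Fix $a\ge1$. Let $k=1$ and $\theta=a\sqrt{\log p/n}$, and let $p$ and $n/\log^3p$ be large enough in terms of $a$. For some $c_a>0$, every $\theta$-accurate protocol uses at least*
$$\frac{c_a\,ps}{\log p}\ \text{ bits under (C-Sparse) with }s\le\sqrt{n/\log p},$$
$$\frac{c_a\,p}{\log p}\min\Big(p,\frac n{\log p}\Big)\ \text{ bits under (C-Dense)}.$$
*The same bounds apply to $(2t-1)M$ for a $\theta$-accurate $t$-pass streaming algorithm with $M$ bits of memory that reads one group before the other.*

*Proof.* Substitute into Theorem 2.2. The sites can run a streaming algorithm by handing over its memory $2t-1$ times. □

## 3 Conclusion

At its own rate and with exactly sparse covariances, DIFFEE's message cannot be shortened by more than logarithmic factors, even for one changed edge and unlimited interaction. Coarser accuracy permits savings, which Table 1 determines in the stated ranges. We leave open the logarithmic factors, tight bounds for approximately sparse covariances, and the cost of entrywise accuracy for dense models with growing $k$.

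## A Appendix of Method

### A.1 Backward Heat Flow of a Determinant

On symmetric $r\times r$ matrices, let $\mathcal L=\sum_i\partial_{ii}^2+\frac12\sum_{i<j}\partial_{ij}^2$. For a polynomial $f$ we have $\mathbb Ef(M+\sigma G)=e^{\sigma^2\mathcal L}f(M)$. With $n=2m$, define the polynomial $H=e^{-\sigma^2\mathcal L}(\det)^m$. Then
$$\mathbb EH(\Omega+\sigma G)=(\det\Omega)^m.\tag{A.1}$$

**Lemma A.1.** *There are a finite set $\Xi\subset[-2\sqrt{n+r},2\sqrt{n+r}]^m$ and weights $w_\xi\ge0$ such that*
$$H(M)=\sum_{\xi\in\Xi}w_\xi\prod_{j=1}^m\det(M+\sigma\xi_jI).$$

*Proof.* We first derive an instance of the duality between orthogonal and symplectic ensembles [17]. Let $\lambda_1,\dots,\lambda_r$ be the eigenvalues of $M$. On symmetric functions of these eigenvalues,
$$\mathcal L=\sum_a\partial_a^2+\sum_{a<b}\frac{\partial_a-\partial_b}{\lambda_a-\lambda_b}.$$
On symmetric polynomials in $\xi\in\mathbb R^m$, define
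$$\mathcal L'=\frac12\sum_j\partial_j^2+2\sum_{j<l}\frac{\partial_j-\partial_l}{\xi_j-\xi_l}.$$
Put $\Pi(M,\xi)=\prod_{a,j}(\lambda_a+\xi_j)$ and $z_{aj}=(\lambda_a+\xi_j)^{-1}$. Differentiation gives
$$\frac{\mathcal L\Pi}{\Pi}=2\sum_a\sum_{j<l}z_{aj}z_{al}-\sum_j\sum_{a<b}z_{aj}z_{bj}=-\frac{\mathcal L'\Pi}{\Pi}.$$
The operators commute, so $H(M)=(e^{\sigma^2\mathcal L'}\Pi)(M,0)$.

Let $\xi$ have density proportional to $\prod_{j<l}(\xi_j-\xi_l)^4e^{-|\xi|^2/2}$. For a symmetric polynomial $f$, integration by parts gives $\mathbb E\mathcal L'f=\frac12\mathbb E[\xi\cdot\nabla f]$. If $f$ is homogeneous of degree $2t$, iteration yields $\mathbb Ef=(\mathcal L')^tf/t!$. Odd degrees have mean zero. Hence
$$H(M)=\mathbb E\,\Pi(M,\sigma\xi).$$

This is the integral, against a standard Gaussian, of a polynomial of degree at most $4(m-1)+r$ in each $\xi_j$. Gauss–Hermite quadrature with $n+r$ nodes per variable therefore computes it exactly. The nodes lie in $[-2\sqrt{n+r},2\sqrt{n+r}]$ and the quadrature weights are positive. Absorb the nonnegative factor $\prod_{j<l}(\xi_j-\xi_l)^4$ and the normalizing constant into the weights. □

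### A.2 Appendix: Proofs

#### A.2.1 Proof of Theorem 2.1

**A signed kernel.** For $X\in\mathbb R^{n\times r}$, write $W=X^TX$. The target density is
$$p_\Omega(X)=(2\pi)^{-nr/2}(\det\Omega)^me^{-\operatorname{tr}(\Omega W)/2}.$$
Let $\phi(M)\propto e^{-\operatorname{tr}M^2/(4\sigma^2)}$ be the density of $\sigma G$. Define
$$q(Y,X)=(2\pi)^{-nr/2}\exp\Big(-\tfrac12\operatorname{tr}(YW)-\tfrac{\sigma^2}4\operatorname{tr}W^2\Big)H(Y+\sigma^2W),$$
which does not involve $\Omega$. Completing the square gives
$$\phi(Y-\Omega)\,q(Y,X)=p_\Omega(X)\,\nu(Y+\sigma^2W),\qquad \nu(M)=\frac{\phi(M-\Omega)H(M)}{(\det\Omega)^m}.\tag{A.2}$$
The function $\nu$ is integrable, and $\int\nu=1$ by (A.1). Integrating (A.2) over $Y$ gives
$$\mathbb E\,q(\Omega+\sigma G,X)=p_\Omega(X).$$
Integrating also over $X$ shows that $\int q(Y,X)\,dX$ has expectation $1$ for every $\Omega\succ0$. A Gaussian location family indexed by an open set is complete. Thus $\int q(Y,X)\,dX=1$ for almost every $Y$.

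Our kernel draws $X$ with density proportional to the positive part $q^+(Y,\cdot)$. This density is at $L^1$ distance $2\int q^-(Y,X)\,dX$ from $q(Y,\cdot)$. By (A.2), the total variation error is therefore at most $\int\nu^-$.

**The negative mass.** Let $\mathcal G=\{M\succeq\frac14I\}$. In Lemma A.1 we have $|\sigma\xi_j|\le1/8$, so $\nu\ge0$ on $\mathcal G$. For $\xi\in\Xi$, set
$$h_\xi(M)=\prod_{a,j}\max\big(|\lambda_a+\sigma\xi_j|,\tfrac18\big).$$
This bounds $|\Pi(M,\sigma\xi)|$ everywhere and equals $\Pi(M,\sigma\xi)$ on $\mathcal G$. Let $\mu_\xi$ be the probability measure with density proportional to $\phi(M-\Omega)h_\xi(M)$.

Fix a unit vector $u$. Adding $tuu^T$ to $M$ moves all ordered eigenvalues in one direction, by a total of $|t|$. Hence $t\mapsto\log h_\xi(M+tuu^T)$ is Lipschitz with constant $8m=4n$.

Under $\phi(\cdot-\Omega)$, the variable $\tau=u^T(M-\Omega)u$ is $N(0,2\sigma^2)$ and is independent of $M-\tau uu^T$. Conditioning on the latter gives
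$$\mu_\xi\big(|u^T(M-\Omega)u|>\tfrac18\big)\le\frac{\mathbb E[e^{4n|\tau|}\mathbf 1_{|\tau|>1/8}]}{\mathbb Ee^{-4n|\tau|}}\le3e^{-18n}.$$
For the last step, note that $4n|\tau|\le\tau^2/(8\sigma^2)$ when $|\tau|>1/8$. The numerator is thus at most $2\sqrt2e^{-1/(512\sigma^2)}\le3e^{-19n}$. The denominator is at least $e^{-n}$ by Jensen's inequality.

A $1/4$-net of the sphere with at most $9^r$ points now gives
$$\mu_\xi(\|M-\Omega\|_{op}>\tfrac14)\le\eta:=3e^{-15n}.$$
Since $\Omega\succeq\frac12I$, we have $\mu_\xi(\mathcal G^c)\le\eta$. Summing with the nonnegative weights $w_\xi$,
$$\int_{\mathcal G^c}|\nu|\le\frac\eta{1-\eta}\int_{\mathcal G}\nu\le\frac\eta{1-\eta}\Big(1+\int_{\mathcal G^c}|\nu|\Big).$$
Therefore $\int\nu^-\le\eta/(1-2\eta)\le e^{-n}$. □

#### A.2.2 Useful lemmas

**Lemma A.2.** *Let $K$ be a uniform $k$-subset of $[D]$, with $D\ge2^{20}k$. Given $K$, let $(x_e,y_e)_{e\le D}$ be independent, jointly Gaussian pairs of standard normal variables. Their correlation is $0$ on $K$ and $\varrho\in(0,1)$ elsewhere. One site holds $x$ and the other holds $y$. Suppose that after $B$ bits one site outputs a $k$-set $\widehat K$ with $\mathbb E|K\cap\widehat K|\ge k/2$. Then*
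$$B\ge\tfrac k8\log_2(D/k)\qquad\text{and}\qquad B\ge(1-\varrho)D/544.$$

*Proof.* By averaging, fix all the randomness of the protocol.

**Counting.** The input of the output site is independent of $K$, and for each such input there are at most $2^B$ possible outputs. A fixed $k$-set meets $K$ in at least $k/4$ points with probability at most $(4ek/D)^{k/4}$. On the other hand, $\mathbb P(|K\cap\widehat K|\ge k/4)\ge1/3$. Hence
$$2^B(4ek/D)^{k/4}\ge1/3,$$
which gives the first bound.

Append $\widehat K$ to the transcript. Its length becomes $B'\le B+2k\log_2(D/k)\le17B$.

**Fisher information.** Write
$$x=\sqrt\varrho\,u+\sqrt{1-\varrho}\,z,\qquad y=\sqrt\varrho\,v+\sqrt{1-\varrho}\,z'.$$
Here $z,z',u$ are independent standard Gaussian vectors. Off $K$ we set $v_e=u_e$, and on $K$ we draw $v_e$ afresh from $N(0,1)$.

Let $P_{u,v}$ be the law of the transcript $\pi$ given $(u,v)$, and let $\partial_e=\partial_{u_e}+\partial_{v_e}$. Then
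$$\partial_e\log P_{u,v}(\pi)=\sqrt{\varrho/(1-\varrho)}\;\mathbb E[z_e+z_e'\mid\pi].$$
For $Z\sim N(0,2I)$ and any event $A$, Jensen's inequality gives $e^{\langle t,\mathbb E[Z|A]\rangle}\le e^{|t|^2}/\mathbb P(A)$. Optimizing over $t$ gives $|\mathbb E[Z\mid A]|^2\le4\ln(1/\mathbb P(A))$. The transcript has entropy at most $B'\ln2$. So, for every $(u,v)$,
$$\sum_e\big\|\partial_e\sqrt{P_{u,v}}\big\|_2^2\le\frac{B'\ln2}{1-\varrho}.\tag{A.3}$$

**Redrawing one coordinate.** Choose $J$ uniformly from $K$ and condition on $K'=K\setminus\{J\}$. Then $J$ is uniform outside $K'$.

Fix $e\notin K'$ and all other coordinates of $u$ and $v$. Write $P_{\alpha\beta}$ for the transcript law when $(u_e,v_e)=(\alpha,\beta)$. Each transcript corresponds to a rectangle of inputs, so $\sqrt{P_{\alpha\beta}(\pi)}=f_\alpha(\pi)g_\beta(\pi)$ with $f,g\ge0$. As in [12], the inequality $f_\alpha^2+f_\beta^2\ge2f_\alpha f_\beta$ yields
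$$\begin{aligned}\|\sqrt{P_{\alpha\alpha}}-\sqrt{P_{\alpha\beta}}\|_2^2+\|\sqrt{P_{\beta\alpha}}-\sqrt{P_{\beta\beta}}\|_2^2&=4-2\sum_\pi(f_\alpha^2+f_\beta^2)g_\alpha g_\beta\\&\le2\|\sqrt{P_{\alpha\alpha}}-\sqrt{P_{\beta\beta}}\|_2^2.\end{aligned}$$
Take $\alpha,\beta$ independent standard normal. The two terms on the left have equal means. The Gaussian Poincaré inequality for $\alpha\mapsto\sqrt{P_{\alpha\alpha}}$ then gives
$$\mathbb E\,\mathrm{TV}(P_{\alpha\alpha},P_{\alpha\beta})^2\le\mathbb E\|\sqrt{P_{\alpha\alpha}}-\sqrt{P_{\alpha\beta}}\|_2^2\le2\,\mathbb E\|\partial_e\sqrt{P_{\alpha\alpha}}\|_2^2.$$

Average over the other coordinates and over $e=J$, and apply (A.3). Redrawing coordinate $J$ changes the probability of $\{J\in\widehat K\}$ by at most
$$\Big(\frac{2B'\ln2}{(1-\varrho)(D-k+1)}\Big)^{1/2}.$$
With the redraw, this probability is at least $1/2$. Without it, $\widehat K$ is independent of $J$ given $K'$, so the probability is at most $k/(D-k+1)\le1/4$. Thus $B'\ge(1-\varrho)D/32$, and the second bound follows. □

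In the next two lemmas, $A$ is any fixed constant, and the implied constants may depend on it.

**Lemma A.3.** *Let $a,b$ be $p\times p$ matrices with entries $O(1)$, and let $p^{-O(1)}\le\lambda\le O(1)$. Site $c$ holds $x$ and site $d$ holds $y$, with $\|x-a\|_\infty,\|y-b\|_\infty\le\lambda$. Suppose that, for a known $Q$, the matrix $a-b$ is within Frobenius distance $\sqrt Q$ of a matrix with at most $2k$ nonzero entries, and*
$$\sum_{e:|a_e|>\lambda}(x_e-a_e)^2+\sum_{e:|b_e|>\lambda}(y_e-b_e)^2\le Q.$$
*Then one message of $O((k+Q/\lambda^2)\log^2p)$ bits lets site $d$ estimate $a-b$ within $8\lambda$ entrywise, with probability at least $1-p^{-A}$.*

*Proof.* Put $z=S_{2\lambda}(x)-S_{2\lambda}(y)$, so $\|z-(a-b)\|_\infty\le6\lambda$. Soft-thresholding is 1-Lipschitz, and $S_{2\lambda}(x)_e=S_{2\lambda}(a)_e=0$ whenever $|a_e|\le\lambda$. The same holds for $y$ and $b$. Hence, outside $2k$ entries, the squared norm of $z$ is $O(Q)$.

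Use CountSketch [18]: hash the entries into $O(k+Q/\lambda^2)$ buckets and add them with random signs. With probability $0.9$, a given entry avoids the other exceptional entries and, by Chebyshev's inequality, is estimated within $\lambda$. Take the median over $O(\log p)$ repetitions.

The sketch is linear. Site $c$ therefore sends its own bucket sums, rounded to multiples of $\lambda$, at $O(\log p)$ bits each. Rounding adds at most $\lambda$ to the error. □

For $U\subset[p]$ and $V=U^c$, define the swept matrix
$$\mathrm{Sw}_U(\Sigma)=\begin{pmatrix}-\Sigma_{UU}^{-1}&\beta^T\\ \beta&\Psi\end{pmatrix},\qquad \beta=\Sigma_{VU}\Sigma_{UU}^{-1},\quad\Psi=\Sigma_{VV}-\beta\Sigma_{UV}.\tag{A.4}$$
We have $\Psi=(\Omega_{VV})^{-1}$ and $\beta=-\Psi\Omega_{VU}$. Under (C-Dense), $\kappa^{-1}I\preceq\Psi\preceq\kappa I$, $\|\beta\|_{op}\le\kappa^2$ and $\|\mathrm{Sw}_U(\Sigma)\|_{op}=O(1)$.

**Lemma A.4.** *Suppose the spectrum of $\Sigma$ lies in $[1/\kappa,\kappa]$, and fix $U$. From $n'\ge2|U|+C\log p$ samples, one can estimate $\mathrm{Sw}_U(\Sigma)$ within $C\sqrt{\log p/n'}$ entrywise, with probability at least $1-p^{-A}$.*

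*Proof.* Let $W=X^TX$ and $\ell=n'-|U|$. Estimate the three blocks by
$$-\ell W_{UU}^{-1},\qquad W_{VU}W_{UU}^{-1},\qquad (W_{VV}-W_{VU}W_{UU}^{-1}W_{UV})/\ell.$$
We use three standard facts [21].

- For fixed $u\neq0$, the ratio $u^T\Sigma_{UU}^{-1}u/u^TW_{UU}^{-1}u$ is $\chi^2_{\ell+1}$.
- The Schur complement of $W_{UU}$ is Wishart with $\ell$ degrees of freedom and scale $\Psi$.
- Given the columns in $U$, the $(j,i)$ regression coefficient is Gaussian with mean $\beta_{ji}$ and variance $\Psi_{jj}(W_{UU}^{-1})_{ii}$.

Chi-square and Gaussian tail bounds, polarization and a union bound finish the proof. □

#### A.2.3 Proof of Theorem 2.2

By symmetry, assume $n=n_d$. We take $\log$ to be the natural logarithm.

**The instance.** For a small absolute constant $c_1$, choose the block size
$$r=\min(s,\lfloor c_1/\theta\rfloor)\ \text{ under (C-Sparse)},\qquad r=\min(p,\lfloor c_1/\theta^2\rfloor)\ \text{ under (C-Dense)}.$$
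If $c_0$ is small enough, then $2\le r\le n$ and $r\ge c_1r_\theta/2$. Form $\lfloor p/r\rfloor$ disjoint blocks of $r$ vertices. Let $\mathcal E$ be the set of pairs inside blocks. Then $D=|\mathcal E|\ge pr/8\ge2^{20}k$.

Put $\omega=2000\theta$ and draw independent $a_e\sim N(0,\omega^2)$ for $e\in\mathcal E$. Obtain $a'$ by redrawing the entries in a uniform $k$-set $K\subset\mathcal E$. Regard $a$ and $a'$ as symmetric matrices that vanish outside $\mathcal E$, and set
$$\Omega_c=I+a,\qquad\Omega_d=I+a'.$$

By Gaussian concentration and a union bound, with probability at least $0.99$ both $a$ and $a'$ satisfy
$$\|\cdot\|_{op}\le\omega(3\sqrt r+4\sqrt{\log p}),\qquad|||\cdot|||_\infty\le\omega(r+4\sqrt{r\log p}).$$
Choose $c_1$ and then $c_0$ small. The first bound is then at most $1/2$ in the dense case, and the second is at most $1/2$ in the sparse case. The covariances are block diagonal, so the pair lies in the required class.

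**The reduction.** Let $n'\in\{n,n+1\}$ be even and put $\sigma=1/(100\sqrt{n'})$. Give $a$ to site $c$, which can then generate any number of its own samples. Give site $d$ the values
$$b_e=a_e'+\sigma z_e,\qquad e\in\mathcal E,$$
with independent standard normal $z_e$.

Site $d$ knows that the diagonal of $\Omega_d$ equals $1$ and adds the diagonal noise itself. It applies Theorem 2.1 to each block and fills the remaining coordinates with standard normal variables. Whenever the pair is in the class, this produces its sample with total variation error at most $pe^{-n}\le0.01$. Here we used $n\ge\theta^{-2}\ge c_0^{-2}\log^2p$.

The sites now run the given protocol. With probability at least $0.64$, its output satisfies $\|\widehat\Delta-\Delta\|_1\le k\theta$.

**Recovering the changed set.** Let $\widehat K$ index the $k$ largest values of $|\widehat\Delta_e|$ in $\mathcal E$. Let $K_1=\{e\in K:|\Delta_e|\ge20\theta\}$. Since $\Delta_e\sim N(0,2\omega^2)$ on $K$, we have $\mathbb E|K\setminus K_1|\le0.01k$.

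Pair each $e\in K_1\setminus\widehat K$ with a distinct $e'\in\widehat K\setminus K$. As $|\widehat\Delta_{e'}|\ge|\widehat\Delta_e|$ and $\Delta_{e'}=0$, the errors at $e$ and $e'$ sum to at least $20\theta$. On success, therefore, $|K_1\setminus\widehat K|\le k/20$. It follows that
$$\mathbb E|K\cap\widehat K|\ge(0.64-0.01-0.05)k\ge k/2.$$

After standardization, $(a,b)$ is the input of Lemma A.2 with $\varrho=(1+\sigma^2/\omega^2)^{-1/2}$. Since $\sigma\le\omega$,
$$1-\varrho\ge\frac{\sigma^2}{4\omega^2}\gtrsim\frac1{n\theta^2}.$$
The lemma gives $B\gtrsim k$ and $B\gtrsim pr_\theta/(n\theta^2)$, with absolute constants. Site $c$ knew $\Omega_c$ throughout, which proves the last assertion as well. □

#### A.2.4 Proof of Theorem 2.3

Both sites use $n$ samples. They abort if a message would exceed its stated length, which does not happen on the events below.

**Case 1.** Take $v=C\sqrt{\log p/n}$. With probability at least $1-p^{-2}$, both sites have $\|\widehat\Sigma-\Sigma\|_\infty\le v$. Then $E=S_v(\widehat\Sigma)-\Sigma$ is supported on the support of $\Sigma$, with entries at most $2v$ in absolute value. Thus $|||E|||_\infty\le2sv\le1/(2\kappa)$.

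The DIFFEE proxy $\widehat\Omega=(\Sigma+E)^{-1}$ consequently satisfies $|||\widehat\Omega|||_\infty\le2\kappa$. Put $\epsilon=4\kappa^2v$. The identity $\widehat\Omega-\Omega=-\widehat\Omega E\Omega$ gives
$$\|\widehat\Omega-\Omega\|_\infty\le\epsilon,\qquad\|\widehat\Omega-\Omega\|_F^2\le ps\,\epsilon^2.$$

Set $\lambda=\theta/32\ge\epsilon$. At most $\kappa p/\lambda$ entries of $\Omega$ exceed $\lambda$ in absolute value. Lemma A.3 therefore applies to the two proxies with $Q=O(pr_\theta\epsilon^2)$, and uses $O(N_\theta\log^3p)$ bits.

Site $d$ obtains $\Delta$ within $8\lambda$ entrywise and discards entries of size at most $8\lambda$. The resulting error is supported on at most $2k$ entries, each at most $\theta/2$. All three bounds follow.

**Case 2.** Let $F=\mathrm{Sw}_U(\Sigma_c)-\mathrm{Sw}_U(\Sigma_d)$. Let $\delta(U)$ be the Frobenius norm of $\Delta$ outside $U\times U$. Block inversion in (A.4) gives
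$$\begin{aligned}F_{VV}&=\Psi_c\Delta_{VV}\Psi_d,\\F_{VU}&=\Psi_c(\Delta_{VU}+\Delta_{VV}\beta_d),\\F_{UU}&=\Delta_{UU}+\beta_c^T\Delta_{VU}+\Delta_{UV}\beta_d+\beta_c^T\Delta_{VV}\beta_d.\end{aligned}$$
Hence, for some $C_1=C_1(\kappa)\ge1$,
$$\max\big(\|F-\Delta\|_F,\ \|F_{(U\times U)^c}\|_F\big)\le C_1\delta(U).\tag{A.5}$$

Let $Z$ have blocks $Z_{VV}=\Delta_{VV}$ and $Z_{VU}=\kappa^{-9}\Delta_{VU}$, and be zero elsewhere. Then
$$\begin{aligned}\langle Z,F\rangle&\ge\kappa^{-2}\|\Delta_{VV}\|_F^2+\kappa^{-10}\|\Delta_{VU}\|_F^2-\kappa^{-6}\|\Delta_{VV}\|_F\|\Delta_{VU}\|_F\\&\ge\gamma\,\delta(U)^2,\qquad\gamma=1/(4\kappa^{10}).\end{aligned}\tag{A.6}$$

*One round.* Suppose $\delta(U)\le\bar\delta$, and put $\lambda=\gamma\bar\delta/(100\sqrt k)$. Suppose that site $d$ has $\widehat F$ with $\|\widehat F-F\|_\infty\le8\lambda$. Let $\mathcal H$ be the set of entries outside $U\times U$ with $|\widehat F_e|>9\lambda$. Each has $|F_e|>\lambda$, so $|\mathcal H|=O(k)$ by (A.5). Site $d$ announces their endpoints, and both sites add these to $U$.

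All other entries outside the old $U\times U$ have $|F_e|\le17\lambda$. Write $\delta$ for the old value of $\delta(U)$. From (A.5) and (A.6),
$$\gamma\delta^2\le C_1\delta\,\|\Delta_{\mathcal H}\|_F+17\lambda\sqrt{2k}\,\delta.$$
If $\delta\ge\bar\delta/2$, this gives $\|\Delta_{\mathcal H}\|_F\ge\gamma\delta/(2C_1)$. In either case, the new set satisfies
$$\delta(U)\le\rho\bar\delta,\qquad\rho=\sqrt{1-\gamma^2/(4C_1^2)}\in(\tfrac12,1).$$

*Schedule and cost.* Put $\delta_j=c_2\rho^{-j}\sqrt k\,\theta$ for a small $c_2=c_2(\kappa)$. Let $J=O(\log p)$ be the least index with $\delta_J\ge\kappa\sqrt{2k}$, an upper bound on $\|\Delta\|_F$. Start from $U=\emptyset$ and run rounds $j=J,\dots,0$, with $\bar\delta=\delta_j$ and the corresponding $\lambda_j$. Throughout, $|U|=O(k\log p)$.

Round $j$ uses $n_j=\lfloor n/(2(j+1)^2)\rfloor$ fresh samples at each site. These sizes sum to at most $n$, and each batch is independent of the current $U$. Since $n\ge Ck\log^3p$, Lemma A.4 applies. Its error is
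$$\epsilon_j=O\big((j+1)\sqrt{\log p/n}\big)\le\lambda_j,$$
by the assumption on $\theta$.

A swept matrix has bounded spectral norm, so $O(p\min(p,\lambda_j^{-2}))=O(pr_\theta)$ of its entries exceed $\lambda_j$ in absolute value. By (A.5), Lemma A.3 supplies $\widehat F$ with $Q=O(\delta_j^2+pr_\theta\epsilon_j^2)$. The round costs
$$O\Big(k\log^2p+(j+1)^2\rho^{2j}\,\frac{pr_\theta}{n\theta^2}\log^3p\Big)$$
bits. The sum over $j$ is $O(N_\theta\log^3p)$. For large enough $A$, all rounds succeed with probability at least $1-1/p$.

*Output.* Let $\widehat\Delta$ keep the $2k$ largest entries of the $\widehat F$ from round $0$. Let $\Lambda$ be the union of the supports of $\widehat\Delta$ and $\Delta$, so $|\Lambda|\le4k$. Since $\widehat\Delta$ is a best $2k$-sparse approximation of $\widehat F_\Lambda$,
$$\|\widehat\Delta-\Delta\|_F\le2\|(\widehat F-\Delta)_\Lambda\|_F\le2(C_1\delta_0+16\sqrt k\lambda_0)\le\sqrt k\,\theta/2$$
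for small $c_2$. The Cauchy–Schwarz inequality on $\Lambda$ gives $\|\widehat\Delta-\Delta\|_1\le k\theta$. □
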